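# Minimax Rates for CoVaR in the Sparse Single-Index Model with Unknown Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-index CoVaR is a conditional quantile at a prescribed stress scenario, in a model where the response depends on $p$ covariates through one $q$-sparse index. We determine how accurately it can be estimated from i.i.d. data when the law of the covariates is unknown. We assume that the index is identified and that the conditional distribution of the response is $s$-smooth in it, $s\ge2$. Given the index, the covariates are sub-Gaussian and nondegenerate, with a $\nu$-smooth conditional mean, $\nu\ge0$. The dimensions satisfy $p\ge\max(n,q^{2+\epsilon})$ and $q\log p\le n^{1-\epsilon}$. For a scenario of bounded Euclidean norm the minimax rate is

$$n^{-s/(2s+1)}+(q\log p/n)^{\gamma/(\gamma+1)},\qquad \gamma=\max(2s,4\nu+1).$$

It is attained by recalibrating an estimated index before smoothing. For a scenario that stresses every covariate and has a bounded index value, the second term becomes $q\sqrt{\log p/n}$, and uniformly consistent estimation is impossible unless this term vanishes. These rates give the sharp sparsity limits for the oracle property of the estimated link.

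*Keywords and phrases:* CoVaR, single-index quantile regression, minimax rate, oracle property, generated regressor, balancing weights.

## 1. Introduction

Conditional quantiles describe how the tail of a response $Y$ reacts to covariates $X$. In risk analysis, CoVaR [1] is such a quantile, evaluated at a scenario in which other institutions are in distress. With hundreds of institutions some dimension reduction is needed. Fan, Härdle, Wang and Zhu [8] combine a sparse single index $X^\top\beta$ with an unknown link, and evaluate the fitted quantile at the vector of marginal Values-at-Risk (VaR).

The justification for this procedure is an oracle property: the fitted link should behave as if $\beta$ were known. Theorem 3 of [8] states this for a twice differentiable link when $qh\to0$, where $q$ is the sparsity and $h$ the bandwidth. At the usual bandwidth this means $q=o(n^{1/5})$. The argument passes through exact variable selection, as does later work such as [24]. Two questions remain. Up to what sparsity can the oracle property hold when weak coefficients cannot be selected? What is the best accuracy beyond that point?

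The available theory does not answer them. Sparse single-index models have global risk bounds [2]. Pointwise minimax theory is available in fixed dimension [12, 16], without an identification condition such as ours. For elliptical covariates, [7] treats inference on the coefficients. For Gaussian covariates and $p\asymp n$, [15] estimates the link by deconvolution at a logarithmic rate. Oracle results for one component of an additive model [9] use sparsity in the dependence among covariates. The CoVaR bounds of [5] concern a fixed number of relevant inputs. In the *linear* model, Cai and Guo [4] found the rates $n^{-1/2}+q\log p/n$ for a sparse loading of bounded norm and $q\sqrt{\log p/n}$ for a dense loading; see also [6].

We answer both questions for an unknown, non-Gaussian design, in the setting described in the abstract. Put $\delta=q\log p/n$. An estimated index has error of order $\sqrt\delta$, and smoothing on it can inherit a bias of that order, as with other generated regressors [13]. Theorem 1 shows that, for a scenario of bounded norm, the unavoidable error is $\delta^{\gamma/(\gamma+1)}$. This is much smaller than $\sqrt\delta$, but polynomially larger than the term $\delta$ of the linear model. If nothing is assumed about the smoothness of the design, the minimax rate is

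$$\big(n^{-1/2}+\delta\big)^{2s/(2s+1)}.$$

The known-index rate is then attainable exactly when $q\log p\lesssim\sqrt n$, however smooth the link may be.

The exponent has a simple explanation. A sparse part of $\beta$ of length $\sqrt\delta$ cannot be detected. Neither can a sparse displacement of $X$ of length $\sqrt{\delta/H}$ that occurs only in an index window of width $H$. If the two are aligned, they produce a local bias $\delta/\sqrt H$. The link can absorb this bias if $\delta/\sqrt H\le H^s$, and the design can carry the displacement if $\sqrt{\delta/H}\le H^\nu$.

Several ingredients are borrowed. Pairing observations with nearby index values goes back to differencing [22] and to MAVE [21]. Weights that balance covariates in supremum norm come from [3, 10, 23]. Lower bounds with hidden sparse directions appear in [4, 14, 20], and localized perturbations of nuisance functions in [11]. The second term of Theorem 2 comes from the dense-loading argument of [4]. To our knowledge, the rate of Theorem 1, the estimator attaining it and the local displacement used in its lower bound are new.

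Section 2 describes the model and the estimator, Section 3 states the theorems, and Section 4 applies them to CoVaR. The conditions and all proofs are in the appendices.

## 2. Recalibrated estimation for the single-index model

### 2.1. Model and scenarios

We observe $3n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ and divide them into three subsamples of size $n$. The response depends on $X$ only through

$$Z=X^\top\beta,\qquad \|\beta\|_2=1,\qquad \|\beta\|_0\le q.$$

Write $G_y(z)=\mathrm P(Y\le y\mid Z=z)$. This covers the model $Y=g(Z)+\varepsilon$ with independent errors, used for composite quantile regression in [8]. It also covers errors whose law changes with $Z$.

Given a scenario $x\in\mathbb R^p$ and a level $\tau\in(0,1)$, the target is

$$\theta=\inf\{y:G_y(z_0)\ge\tau\},\qquad z_0=x^\top\beta .$$

Fix $R\ge1$. We call $x$ *concentrated* if $\|x\|_2\le R$, and *system-wide* if $1/R\le|x_l|\le R$ for every $l$. Put $B=R+1$, $I=[-B-1,B+1]$ and

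$$\delta=\frac{q\log p}{n},\qquad \lambda=\sqrt{\frac{\log p}{n}},\qquad \gamma=\max(2s,4\nu+1),\qquad \ell=\lceil s\rceil-1 .$$

Here $s\ge2$ is the Hölder smoothness of $G_y$, and $\nu\ge0$ is that of the conditional mean of $X$ given an index. The value $\nu=0$ means that no smoothness is assumed. Throughout, for some fixed $\epsilon>0$,

$$q\ge2,\qquad p\ge\max(n,q^{2+\epsilon}),\qquad \delta\le n^{-\epsilon}.\tag{2.1}$$

### 2.2. An initial estimator

Let $V=\mathbf 1(Y\le0)$. Let $\mathcal G$ consist of the functions $\mathbb R\to[0,1]$ whose derivative is bounded by $L$ and is $L$-Lipschitz, where $L$ is the constant of Section 5.1. Take a minimal $n^{-2/5}$-net of $\mathcal G$ in the supremum norm on $[-\log n,\log n]$, and a minimal $n^{-1}$-net of the $q$-sparse unit vectors. On the first subsample, let $(\hat G,b)$ minimize

$$\sum_i\{V_i-G(X_i^\top b')\}^2$$

over pairs $(G,b')$ from these nets. Write

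$$T=X^\top b,\qquad \Pi=I_p-bb^\top,\qquad \Delta=\Pi\beta,\qquad U=X^\top\Delta .$$

Up to second order, $Z=T+U$. Although $\Delta$ is too small to be recovered as a vector, its linear functionals can be estimated.

### 2.3. Linear functionals of the index error

In the second subsample, sort the observations with $T_i\in I$ by $T_i$ and group them into consecutive disjoint pairs. Denote the members of the $j$th pair by $j$ and $j'$, and put $D_j=\Pi(X_j-X_{j'})$. Partition $I$ into cells $I_j=[T_j,T_{j+1})$, extending the first and last cell to the endpoints of $I$. Define

$$\omega(t)=\hat G'(t)\min(1,B+1-|t|),\qquad \omega_j=\int_{I_j}\omega,\qquad \hat a=\int_I\omega\hat G'.$$

For $\hat\zeta\in\mathbb R^p$ and $H\in(0,1]$, let $v$ minimize the convex function

$$M(v)+\sqrt{\frac{\log p}{H}}\,\|v\|_2,\qquad M(v)=\max_J\Big\|\sum_{j\le J}(v_jD_j-\omega_j\hat\zeta)\Big\|_\infty .\tag{2.2}$$

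We estimate $\hat\zeta^\top\Delta$ by

$$\hat\Delta(\hat\zeta)=\hat a^{-1}\sum_jv_j(V_j-V_{j'}).\tag{2.3}$$

Pairing removes the link. Balancing all partial sums in (2.2) removes the need for an accurate estimate of its derivative.

### 2.4. Smoothing on the recalibrated index

Let $x$ be concentrated. Put $t_0=x^\top b$, $\eta=\max(\delta,n^{-1/2})$ and

$$r_n=\max\{n^{-s/(2s+1)},\delta^{\gamma/(\gamma+1)}\},\qquad h=r_n^{1/s},\qquad H=\eta^{2/(\gamma+1)}.\tag{2.4}$$

On the second subsample, within the window $|T_i-t_0|\le H$, regress the vector $\Pi X_i$ by least squares on the powers $\{(T_i-t_0)/H\}^k$, $k\le d=2\ell+\lceil\nu\rceil$. Call the coefficient vectors $\hat\zeta_0,\dots,\hat\zeta_d$, and set

$$\hat m(t)=\sum_{k=0}^d\hat\Delta(\hat\zeta_k)\Big(\frac{t-t_0}{H}\Big)^k,\qquad \tilde z_0=t_0+\hat\Delta(\Pi x).$$

On the third subsample define the recalibrated index $\tilde Z_i=T_i+\hat m(T_i)$ within the window $\mathcal W=\{i:|T_i-t_0|\le h\}$. With $\pi(t)=(1,t,\dots,t^\ell)^\top$, put

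$$\pi_i=\pi\Big(\frac{T_i-t_0}{h}\Big),\qquad \tilde\pi_i=\pi\Big(\frac{\tilde Z_i-\tilde z_0}{h}\Big),\qquad w_i=\pi(0)^\top\Big(\sum_{k\in\mathcal W}\pi_k\tilde\pi_k^\top\Big)^{-1}\pi_i .\tag{2.5}$$

These weights are polynomials in $T_i$, but they reproduce polynomials in $\tilde Z_i$. The estimator is

$$\hat F(y)=\sum_{i\in\mathcal W}w_i\mathbf 1(Y_i\le y),\qquad \hat\theta=\inf\{y:\hat F(y)\ge\tau\}.\tag{2.6}$$

The same weights serve all quantile levels. If any step is undefined, put $\hat\theta=0$.

For a system-wide scenario we refine the index instead. If $\delta>n^{-1/2}$, let $\tilde\beta=b$. Otherwise compute the numbers $b_l+\hat\Delta(\Pi e_l)$, $l\le p$, with $H=1$. Keep the $q$ largest in absolute value and normalize to obtain a unit vector $\tilde\beta$. Then use (2.5) and (2.6) with

$$T_i=\tilde Z_i=X_i^\top\tilde\beta,\qquad t_0=\tilde z_0=x^\top\tilde\beta,\qquad h=n^{-1/(2s+1)}.$$

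## 3. Main theorems

Let $\mathcal P(x)$ be the class of laws satisfying Conditions 1–3 of Section 5.1. Condition 1 requires $s$-smoothness of $G_y$, a positive conditional density near $\theta$, and $|z_0|\le B$. Condition 2 is the design assumption, and Condition 3 identifies the index. The constant $L$ in these conditions is taken large enough, and $\kappa$ small enough, in terms of $(s,\nu,\tau,R)$. This is needed only for the lower bounds.

All stochastic orders are uniform over $\mathcal P(x)$. We say that a sequence $a_n$ is a *lower bound* if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathrm P\in\mathcal P(x)}\mathrm P(|\tilde\theta-\theta|\ge ca_n)\ge\tfrac14,$$

where the infimum is over all estimators.

**Theorem 1.** *Assume (2.1) and Conditions 1–3, and let $x$ be concentrated. Then*

$$\sup_y|\hat F(y)-G_y(z_0)|+|\hat\theta-\theta|=O_p\Big\{n^{-s/(2s+1)}+\Big(\frac{q\log p}{n}\Big)^{\gamma/(\gamma+1)}\Big\}.$$

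*This rate is a lower bound. It remains one in the submodel $Y=g(Z)+\varepsilon$ with increasing $g$ and independent Gaussian errors.*

Thus the independence assumption behind composite quantile regression does not improve the worst-case rate.

**Theorem 2.** *Assume (2.1) and Conditions 1–3, and let $x$ be system-wide. If $q\lambda\to0$, then*

$$\sup_y|\hat F(y)-G_y(z_0)|+|\hat\theta-\theta|=O_p\Big\{n^{-s/(2s+1)}+q\sqrt{\frac{\log p}{n}}\Big\}.$$

*Whether or not $q\lambda\to0$, the sequence $n^{-s/(2s+1)}+\min(q\lambda,1)$ is a lower bound, even if $X$ is known to be standard Gaussian.*

We now compare with the oracle. Let $F^{\rm or}$ be the ordinary local polynomial estimator on the third subsample that knows the index. It is given by (2.5) and (2.6) with $T_i=\tilde Z_i=Z_i$, $t_0=\tilde z_0=z_0$ and $h=n^{-1/(2s+1)}$.

**Theorem 3.** *In the setting of Theorem 1 or 2, suppose that the second term of the rate is $o(n^{-s/(2s+1)})$. Then*

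$$\sup_y|\hat F(y)-F^{\rm or}(y)|=o_p(n^{-s/(2s+1)}).$$

*If instead the ratio of the second term to $n^{-s/(2s+1)}$ tends to infinity, no estimator of $\theta$ attains the oracle rate uniformly over $\mathcal P(x)$.*

The resulting limits for the oracle property are as follows.

| Scenario and design | Critical sparsity | Example with $s=2$ |
|---|---|---|
| Concentrated, $\nu\le s/2-1/4$ | $q\log p\asymp n^{1/2}$ | $q\log p\asymp n^{1/2}$ |
| Concentrated, $\nu>s/2-1/4$ | $q\log p\asymp n^{1-\frac{s(4\nu+2)}{(2s+1)(4\nu+1)}}$ | $q\log p\asymp n^{5/9}$ for $\nu=2$ |
| System-wide | $q^2\log p\asymp n^{1/(2s+1)}$ | $q^2\log p\asymp n^{1/5}$ |

No minimum signal strength or irrepresentable condition is imposed. The lower bounds use many small coefficients, so they do not contradict results obtained under exact selection. The estimator uses $q,s,\nu,L$ and $R$, and its initial step is an exhaustive search. We make no claim about adaptation, polynomial-time computation, dependent data, or scenarios between the two types.

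## 4. Application

The CoVaR of [8] puts every other institution at its estimated VaR, which corresponds to a system-wide scenario. Estimating the scenario does not change the upper bound in Theorem 2, provided the estimate $\hat x$ is independent of the third subsample and $\|\hat x-x\|_\infty=O_p(\lambda)$. Indeed, it changes $t_0$ by at most $\|\hat x-x\|_\infty\|\tilde\beta\|_1=O_p(\sqrt q\lambda)$.

The choice of scenario matters much more. A system-wide CoVaR with a bounded index value is uniformly consistently estimable exactly when $q^2\log p=o(n)$. A concentrated one is estimable throughout (2.1). For orientation only, the windows reported in [8] have $n=126$, $p=206$ and three to five selected variables, so that $q\lambda$ is about $0.6$ to $1.0$.

The same limits apply to backtesting.

**Corollary 1.** *Assume (2.1). Let $a_n=\delta^{\gamma/(\gamma+1)}$ for a concentrated scenario and $a_n=\min(q\lambda,1)$ for a system-wide one. There are $Q\in\mathcal P(x)$ and $c>0$ with the following property. Every test based on the $3n$ observations with size at most $\alpha_0$ under $Q$ has power at most $\alpha_0+o(1)$ against some $\mathrm P\in\mathcal P(x)$ with $\theta(\mathrm P)\le\theta(Q)-ca_n$.*

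A lower-tail CoVaR can therefore understate the risk by order $a_n$ without any such test noticing.

## 5. Appendices

### 5.1. Conditions

For $a>0$, let $\mathcal H(a)$ be the class of functions whose derivatives of orders $1,\dots,\lceil a\rceil-1$ are bounded by $L$, and whose derivative of order $\lceil a\rceil-1$ is Hölder with exponent $a-\lceil a\rceil+1$ and constant $L$. Write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms.

**Condition 1.** $Y$ and $X$ are independent given $Z$, and $G_y\in\mathcal H(s)$ on $\mathbb R$ for every $y$. Also $|z_0|\le B$, and $y\mapsto G_y(z_0)$ has a density at least $\kappa$ on $[\theta-\kappa,\theta+\kappa]$.

**Condition 2.** $\|u^\top X\|_{\psi_2}\le L$ for every unit vector $u$. For every unit vector $b$ with $\|b-\beta\|_2\le\kappa$, the variable $T=X^\top b$ has a density in $[\kappa,L]$ on $I$. Moreover, for $t\in I$ and unit $u$:

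- (a) conditionally on $T=t$, $\|u^\top X\|_{\psi_2}\le L$;
- (b) $\operatorname{Var}(u^\top X\mid T=t)\ge\kappa$ if $u\perp b$;
- (c) if $\nu>0$, the map $t\mapsto\mathrm E(u^\top X\mid T=t)$ belongs to $\mathcal H(\nu)$ on $I$.

**Condition 3.** $\int_{-B}^B(G_0')^2\ge\kappa$, and for every $q$-sparse unit vector $b$,

$$\mathrm E\operatorname{Var}\{G_0(Z)\mid X^\top b\}\ge\kappa\{1-(b^\top\beta)^2\}.$$

Condition 1 requires no moments of $Y$. Condition 2 requires neither ellipticity nor a sparse precision matrix. Condition 3 is a global analogue of the eigenvalue condition in [8] and allows non-monotone links. Any known threshold could replace $y=0$. The conditions and the target are invariant under $(\beta,G_y)\mapsto(-\beta,G_y(-\cdot))$.

### 5.2. Lemmas for the upper bounds

We use three standard facts.

**(F1)** If $\xi_j$ are independent and centered with $\|\xi_j\|_{\psi_1}\le a_j$, then $|\sum_j\xi_j|\le C(\|a\|_2\sqrt t+\|a\|_\infty t)$ with probability at least $1-2e^{-t}$ [19, Theorem 2.8.1].

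**(F2)** For weights $a_i$ that are fixed given the covariates, the conditional expectation of

$$\sup_y\Big|\sum_ia_i\{\mathbf 1(Y_i\le y)-G_y(Z_i)\}\Big|$$

is at most $4\|a\|_2$. This follows by symmetrization and Doob's inequality, after ordering the $Y_i$.

**(F3)** Consider a window inside $I$ of half-width $h$, with $nh\to\infty$. With probability tending to one it contains order $nh$ of the $T_i$. The Gram matrix of the rescaled monomials up to any fixed degree, divided by $nh$, then has eigenvalues bounded away from zero and infinity. This follows from the density bounds and Chebyshev's inequality.

Put $\rho^2=\delta+n^{-4/5}\log n$.

**Lemma 1.** *After a possible change of sign of $\beta$,*

$$\|b-\beta\|_2+\|\hat G-G_0\|_{L^2(I)}=O_p(\rho),\qquad \|\hat G'-G_0'\|_{L^2(I)}=o_p(1).$$

*Proof.* The net of $\mathcal G$ has log-cardinality $O(n^{1/5}\log n)$, by the entropy bound for Hölder balls [18, Theorem 2.7.1]. The net of vectors has log-cardinality $O(q\log p)$. Since $G_0\in\mathcal G$ and $X$ is sub-Gaussian, one candidate is within $O(n^{-2/5})$ of $G_0(Z)$ in $L^2(\mathrm P)$.

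The excess squared loss of a candidate is bounded. Its mean is the squared $L^2(\mathrm P)$ distance from $G_0(Z)$, and its variance is at most four times this mean. Bernstein's inequality for bounded variables and a union bound give

$$\|\hat G(T)-G_0(Z)\|_{L^2(\mathrm P)}=O_p(\rho).$$

The square of the left side is at least $\mathrm E\operatorname{Var}\{G_0(Z)\mid T\}$. Choose the sign so that $b^\top\beta\ge0$. Condition 3 then gives $\|b-\beta\|_2=O_p(\rho)$.

As $G_0$ is Lipschitz, $\|\hat G(T)-G_0(T)\|_{L^2(\mathrm P)}=O_p(\rho)$, and the lower density bound transfers this to $L^2(I)$. Finally, the second derivative of $\hat G-G_0$ is bounded by $2L$, so interpolation gives the last claim. ∎

From now on we condition on the first subsample and work on an event, of probability arbitrarily close to one, on which these bounds hold with fixed constants. Then

$$\|\Delta\|_2\lesssim\rho,\qquad\|\Delta\|_1\lesssim\sqrt q\,\rho,\qquad Z=T+U+O(\rho^2)\ \text{ when }T\in I.\tag{5.1}$$

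Here we used that $\Delta$ is $2q$-sparse, that $Z=(b^\top\beta)T+U$, and that $1-b^\top\beta\lesssim\rho^2$.

**Lemma 2.** *Let $\hat\zeta$ be a function of the covariates in the second subsample. Suppose that $\|\hat\zeta-\zeta\|_\infty=O_p(\lambda/\sqrt H)$, where $\zeta\perp b$ depends only on the $T_i$ and $\|\zeta\|_2=O_p(1)$. Then*

$$\hat\Delta(\hat\zeta)-\hat\zeta^\top\Delta=O_p(n^{-1/2}+\rho^2/\sqrt H).$$

*Moreover, with $H=1$, $\max_{l\le p}|\hat\Delta(\Pi e_l)-\Delta_l|=O_p(\lambda+\rho^2)$.*

*Proof.* Each cell $I_j$ consists of at most three spacings of the $T_i$ in $I$, counting the two at the boundary. Comparison with uniform spacings, using the lower density bound, gives

$$\sum_j|I_j|^2=O_p(1/n),\qquad\max_j|I_j|=O_p(\log n/n).$$

Also $|\omega_j|\le L|I_j|$.

Condition on all $T_i$. The $D_j$ are then independent and sub-Gaussian. The matrices $C_j=\mathrm E D_jD_j^\top$ satisfy $C_j\succeq2\kappa\Pi$ and $C_jb=0$. Consider

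$$v_j^\circ=\omega_jD_j^\top C_j^{+}\zeta,$$

where $C_j^+$ is the pseudo-inverse. Then $\mathrm E(v_j^\circ D_j)=\omega_j\zeta$, and each coordinate of $v_j^\circ D_j$ has $\psi_1$-norm at most $C|\omega_j|\|\zeta\|_2$. Apply (F1) with $t$ a large multiple of $\log p$, and take a union bound over coordinates and over $J$. Since $\lambda\log n\to0$,

$$\max_J\Big\|\sum_{j\le J}(v_j^\circ D_j-\omega_j\zeta)\Big\|_\infty=O_p(\lambda).$$

Applying (F1) to the $(v_j^\circ)^2$ gives $\|v^\circ\|_2=O_p(n^{-1/2})$. As $\sum_j|\omega_j|\le C$, the objective (2.2) at $v^\circ$ is $O_p(\lambda/\sqrt H)$. The minimizer therefore satisfies

$$M(v)=O_p(\lambda/\sqrt H),\qquad\|v\|_2=O_p(n^{-1/2}).\tag{5.2}$$

By (5.1) and Taylor's formula,

$$G_0(Z_j)-G_0(Z_{j'})=G_0'(T_j)D_j^\top\Delta+\chi_j,$$

$$|\chi_j|\lesssim(T_{j'}-T_j)(1+|U_{j'}|)+U_j^2+U_{j'}^2+\rho^2 .$$

Hence $\|\chi\|_2=O_p(1+\sqrt n\rho^2)$, and $|\sum_jv_j\chi_j|=O_p(n^{-1/2}+\rho^2)$.

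Given the covariates, the centered differences $V_j-V_{j'}$ are independent and bounded. They contribute $O_p(\|v\|_2)$ to (2.3).

The function $G_0'$ is bounded and has bounded variation on $I$. Summation by parts therefore gives

$$\sum_jv_jG_0'(T_j)D_j^\top\Delta=a\,\hat\zeta^\top\Delta+O\{M(v)\|\Delta\|_1\},\qquad a=\sum_j\omega_jG_0'(T_j).$$

The remainder is $O_p(\rho^2/\sqrt H)$, because $\lambda\sqrt q=\sqrt\delta\le\rho$.

It remains to compare $a$ with $\hat a$. We have $a=\int\omega G_0'+O_p(1/n)$. Since $\omega$ is Lipschitz and vanishes at the endpoints of $I$,

$$\hat a-\int\omega G_0'=-\int\omega'(\hat G-G_0)=O(\rho).$$

Lemma 1 and Condition 3 give $\hat a\ge\kappa/2$ eventually. Thus $a/\hat a=1+O_p(\rho)$, while $\hat\zeta^\top\Delta=O_p(\rho+\rho^2/\sqrt H)$. This proves the first claim.

For the second claim, a further union bound makes (5.2) hold simultaneously for all $\hat\zeta=\zeta=\Pi e_l$. The vector $\chi$ and the numbers $a,\hat a$ do not depend on $l$. By Hoeffding's inequality, the maximum of the $p$ noise terms is $O_p(\lambda)$. ∎

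For a concentrated scenario, (2.1) and (2.4) imply

$$h\le H,\qquad h=H\ \text{ if }\gamma=2s,\qquad\rho^2\lesssim\eta\le H,\qquad\rho\sqrt{\log n}=o(h).\tag{5.3}$$

The last relation follows from $\sqrt\delta/h\le\delta^{1/(2\gamma+2)}$ and $h\ge n^{-1/5}$.

Let $\Psi_y$ be the remainder of the Taylor expansion of $G_y$ of degree $\ell$ at $z_0$. Then

$$|\Psi_y(z)|\le L|z-z_0|^s,\qquad|\Psi_y'(z)|\le L|z-z_0|^{s-1}.$$

**Lemma 3.** *For a concentrated scenario, $\max_i|w_i|=O_p\{(nh)^{-1}\}$. Uniformly in $y$,*

$$\sum_iw_iG_y(Z_i)-G_y(z_0)=\sum_iw_i\Psi_y(\tilde Z_i)+O_p(\varepsilon_n),$$

*where*

$$\varepsilon_n=n^{-1/2}+\frac{\rho^2}{\sqrt H}+\rho h^{s-1}+\frac{\rho}{\sqrt{nh}}+\rho H^\nu\mathbf 1(h<H).$$

*Proof.* Let $m(t)=\mathrm E(U\mid T=t)$. Let $m_H(T)$ be the population least squares projection of $U$ onto polynomials in $T$ of degree $d$, given $|T-t_0|\le H$. The density bounds make this projection a bounded operator in supremum norm. On this window, therefore,

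$$|m_H|\lesssim\rho,\qquad\text{and}\qquad|m-m_H|\lesssim\rho H^\nu\ \text{ if }\nu>0.\tag{5.4}$$

By (F3), each $\hat\zeta_k$ is a weighted sum of $O_p(nH)$ vectors $\Pi X_i$. The weights are $O_p\{(nH)^{-1}\}$ and depend only on the $T_i$. Let $\zeta_k$ be its conditional mean given the $T_i$. Condition 2(a) gives $\|\zeta_k\|_2=O_p(1)$ and $\|\hat\zeta_k-\zeta_k\|_\infty=O_p(\lambda/\sqrt H)$, so Lemma 2 applies.

The numbers $\hat\zeta_k^\top\Delta$ are the sample least squares coefficients of $U$. They differ from those of $m_H$ by $O_p(\rho/\sqrt{nH})$. Lemma 2 also applies to $\Pi x$, and $z_0=t_0+x^\top\Delta+O(\rho^2)$. Consequently

$$\sup_{|t-t_0|\le H}|\hat m(t)-m_H(t)|+|\tilde z_0-z_0|=O_p(e_n),\qquad e_n=n^{-1/2}+\frac{\rho^2}{\sqrt H}\lesssim\rho .\tag{5.5}$$

It follows that $\max_{i\in\mathcal W}\|\tilde\pi_i-\pi_i\|_2=O_p(\rho/h)=o_p(1)$. Put $t_i=(T_i-t_0)/h$. By (F3), $nh\,w_i$ is a polynomial in $t_i$ of degree at most $\ell$ with $O_p(1)$ coefficients. This proves the bound on the weights.

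By (2.5), $\sum_iw_i\tilde\pi_i=\pi(0)$. Applying this identity to the Taylor polynomial of $G_y$ gives

$$\sum_iw_iG_y(\tilde Z_i)=G_y(z_0)+\sum_iw_i\Psi_y(\tilde Z_i)+O_p(e_n).$$

Next, $G_y'$ is bounded and Lipschitz. By (5.1), (5.4) and (5.5), uniformly in $y$ and $i\in\mathcal W$,

$$G_y(Z_i)-G_y(\tilde Z_i)=G_y'(T_i)\{U_i-m_H(T_i)\}+O(U_i^2)+O_p(e_n).$$

Here $\sum_i|w_i|U_i^2=O_p(\rho^2)$.

On $\mathcal W$, the value $G_y'(T_i)$ is within $O(h^{s-1})$ of a polynomial in $t_i$ of degree $\ell-1$ with bounded coefficients. The weighted sum of the linear terms is thus, uniformly in $y$, at most

$$O_p(\rho h^{s-1})+O_p(1)\max_{k\le2\ell-1}\Big|\frac1{nh}\sum_{i\in\mathcal W}t_i^k\{U_i-m_H(T_i)\}\Big| .$$

Each average has standard deviation $O(\rho/\sqrt{nh})$. If $h=H$, its mean is zero by the definition of $m_H$. If $h<H$, then $\gamma=4\nu+1>2s$, so $\nu>0$ and the mean is $O(\rho H^\nu)$ by (5.4). ∎

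### 5.3. Least favourable distributions

**Lemma 4.** *Let $a_n$ be as in Corollary 1. There are $Q\in\mathcal P(x)$ and a finite family $\mathrm P_u\in\mathcal P(x)$ such that $\theta(\mathrm P_u)\le\theta(Q)-ca_n$ for every $u$, and the uniform mixture of the $\mathrm P_u^{\otimes3n}$ is at total variation distance $o(1)$ from $Q^{\otimes3n}$. All these laws have an increasing link and independent Gaussian errors. In the system-wide case $X$ is standard Gaussian under all of them.*

*Proof.* **Construction.** Choose uniformly a set of $q-1$ indices from $\{2,\dots,p\}$. On this set put $u_l=-\operatorname{sign}(x_l)/\sqrt{q-1}$, with $\operatorname{sign}0=1$, and put $u_l=0$ elsewhere. For $\sigma$ specified below, let

$$\beta_1=\sqrt{1-\sigma^2},\qquad\beta=\beta_1e_1+\sigma u,\qquad W_u=u^\top X.$$

Let $k$ be a smooth function with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Let $c_0>0$ be a small constant.

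In the concentrated case take

$$\sigma^2=c_0\delta,\qquad H_*=\sigma^{4/(\gamma+1)},\qquad A=\frac{\sigma}{\sqrt{H_*}},\qquad\alpha(z)=A\,k\Big(\frac{z-\beta_1x_1}{H_*}\Big).$$

These choices give

$$A=H_*^{(\gamma-1)/4}\le H_*^\nu,\qquad\sigma A=H_*^{\gamma/2}\le H_*^s,\qquad\sigma=o(H_*).\tag{5.6}$$

In the system-wide case take $\sigma^2=\min\{c_0\delta,1/(R^2q)\}$ and $\alpha=0$.

Under $\mathrm P_u$, let $X$ have density

$$\Lambda=\{1-\sigma\alpha'(Z)\}\exp\{\alpha(Z)W_u-\alpha(Z)^2/2\}$$

with respect to $N(0,I_p)$, and let

$$Y=g(Z)+\varepsilon,\qquad g(z)=z-\sigma\alpha(z),\qquad\varepsilon\sim N(0,1).$$

Under $Q$, let $X\sim N(0,I_p)$ and $Y=\beta_1X_1+\sqrt{1+\sigma^2}\,\varepsilon$. The index vector of $Q$ is $e_1$.

For fixed $X_1$, the map $W_u\mapsto W=W_u-\alpha(Z)$ is an increasing bijection with derivative $1-\sigma\alpha'(Z)$. A change of variables shows that $\Lambda$ is a probability density, and that $X_1$ and $W$ are independent standard normal under $\mathrm P_u$. Since $g(Z)=\beta_1X_1+\sigma W$, *the pair $(X_1,Y)$ has exactly the same law under $\mathrm P_u$ and $Q$.*

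**Verification of the conditions.** We treat $\mathrm P_u$. The argument for $Q$ is the same with $\Lambda=1$. By (5.6), $g$ has bounded $s$-Hölder norm, apart from its linear growth, and $g'\in[\frac12,2]$. Also $|z_0|\le R+1$ in both cases. This gives Condition 1.

For large $n$,

$$\tfrac14e^{-|W_u|}\le\Lambda\le4e^{|W_u|}.\tag{5.7}$$

Let $\mathrm E_0$ denote expectation under $N(0,I_p)$. Fix any unit vector $b$ and $t\in I$. Under the Gaussian law given $T=t$, the variable $W_u$ is normal with bounded mean and variance at most one. Hence $\bar\Lambda(t)=\mathrm E_0(\Lambda\mid T=t)$ is bounded away from zero and infinity. This gives the density bounds for $T$.

The conditional law under $\mathrm P_u$ has density $\Lambda/\bar\Lambda(t)$ with respect to the Gaussian conditional law. The conditional and unconditional sub-Gaussian bounds follow from (5.7) and the Cauchy–Schwarz inequality.

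Let $u'\perp b$ be a unit vector and $y\in\mathbb R$. For a large constant $K$, the event

$$\{|u'^\top X-y|\ge\tfrac12,\ |W_u|\le K\}$$

has Gaussian conditional probability at least $\frac12$. With (5.7), this gives Condition 2(b).

If $\nu>0$, then $\alpha$ and $\sigma\alpha'$ have bounded $\nu$-Hölder norms by (5.6). For $\xi\perp b$, the function $t\mapsto\Lambda(tb+\xi)$ therefore has $\nu$-Hölder norm at most $Ce^{2|u^\top\xi|}$ on $I$. Integrating over Gaussian $\xi$ shows that $\bar\Lambda(t)$ and $\mathrm E_0(u'^\top X\Lambda\mid T=t)$ have bounded Hölder norms for every unit $u'$. So does their ratio, which gives Condition 2(c).

For Condition 3, $G_0=\Phi(-g)$ has slope at most $-c$ on $I$. Under the Gaussian law write $Z=(b^\top\beta)T+\sigma_bW'$, where $\sigma_b^2=1-(b^\top\beta)^2$ and $T,W'$ are independent standard normal. Let $f$ be any function and $|T|\le1$. Then $|G_0(Z)-f(T)|\ge c\sigma_b/4$ for all $W'\in[-1,1]$ outside an interval of length $\frac12$. The resulting event has Gaussian probability bounded below, and this remains true after intersecting it with $\{|W_u|\le K\}$ for large $K$. By (5.7), $\mathrm E\{G_0(Z)-f(T)\}^2\ge c'\sigma_b^2$, as required.

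**Separation.** Since $x^\top u\le0$,

$$\theta(Q)-\theta(\mathrm P_u)=\sigma|x^\top u|+\sigma\alpha(x^\top\beta)+O(\sigma^2).$$

In the concentrated case, $|x^\top\beta-\beta_1x_1|\le R\sigma=o(H_*)$, so $\alpha(x^\top\beta)=A$. Moreover $\sigma A\asymp\delta^{\gamma/(\gamma+1)}$ and $\sigma^2=o(\sigma A)$. In the system-wide case, $\sigma|x^\top u|\ge\sigma\sqrt{q-1}/R\asymp\min(q\lambda,1)$, which dominates $\sigma^2$.

**Total variation.** Let $L_u=d\mathrm P_u/dQ$. Integrating the Gaussian response gives

$$\mathrm E_QL_u^2=\frac{1+\sigma^2}{\sqrt{1+2\sigma^2}}\,\mathrm E_0\Big[\Lambda^2\exp\Big\{\frac{\sigma^2W^2}{1+2\sigma^2}\Big\}\Big]\le\mathrm E_0\Lambda^2+C\sigma^2,$$

by (5.7) and $|W|\le|W_u|+1$. In the concentrated case,

$$|\Lambda-1|\le CAe^{2|W_u|}\mathbf 1(|Z-\beta_1x_1|\le H_*).$$

Under the Gaussian law, $W_u$ given $Z$ is $N(\sigma Z,\beta_1^2)$. Hence $\mathrm E_0(\Lambda-1)^2\le CA^2H_*=C\sigma^2$. In both cases, therefore,

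$$\mathrm E_Q(L_u-1)^2\le C\sigma^2 .$$

Now $L_u$ is a function of $(X_1,Y,W_u)$, and this function is the same for every $u$. The equality of laws noted above gives $\mathrm E_Q(L_u\mid X_1,Y)=1$. Let $\tilde u$ be an independent copy of $u$, and let $J$ be the size of the intersection of their supports. Under $Q$, the pair $(W_u,W_{\tilde u})$ is independent of $(X_1,Y)$ and is standard bivariate normal with correlation $J/(q-1)$. Expanding $L_u-1$ in Hermite polynomials of $W_u$ yields

$$\mathrm E_QL_uL_{\tilde u}\le1+C\sigma^2\frac{J}{q-1}.$$

The moment generating function of the hypergeometric variable $J$ is bounded by that of the corresponding binomial. The $\chi^2$ divergence of the mixture from $Q^{\otimes3n}$ thus satisfies

$$1+\chi^2\le\mathrm E\exp\Big(\frac{3Cn\sigma^2J}{q-1}\Big)\le\exp\Big\{\frac{(q-1)^2}{p-1}\,p^{6Cc_0}\Big\}.$$

Since $q^2\le p^{2/(2+\epsilon)}$, the right side tends to one when $c_0$ is small enough. ∎

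### 5.4. Proofs of the main theorems

**Proof of Theorem 1.** Lemma 3 and (F2) give

$$\sup_y|\hat F(y)-G_y(z_0)|=O_p\{h^s+(nh)^{-1/2}+\varepsilon_n\}.$$

We have $(nh)^{-1/2}\le h^s=r_n$ and $\rho^2/\sqrt H\lesssim\eta^{\gamma/(\gamma+1)}\le r_n$. If $h<H$, then $\nu=(\gamma-1)/4$, so also $\rho H^\nu\lesssim\eta^{\gamma/(\gamma+1)}$. The remaining terms of $\varepsilon_n$ are $o(r_n)$ by (5.3).

If $\sup_y|\hat F(y)-G_y(z_0)|\le e<\kappa^2/2$, Condition 1 implies $|\hat\theta-\theta|\le2e/\kappa$. This does not require $\hat F$ to be monotone. The upper bound follows.

Lemma 4 and Le Cam's testing argument show that $\delta^{\gamma/(\gamma+1)}$ is a lower bound. For the other term we use the classical two-point argument [17]. Take $X\sim N(0,I_p)$, $\beta=e_1$, standard normal errors, and the two links

$$z\qquad\text{and}\qquad z+c\,h_0^s\,k\{(z-x_1)/h_0\},\qquad h_0=n^{-1/(2s+1)}.$$

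Both laws belong to $\mathcal P(x)$, by the verification in Lemma 4. Their targets differ by $ch_0^s$, and the Kullback–Leibler divergence between the samples is $O(c^2)$. For small $c$ this shows that $h_0^s$ is a lower bound. The maximum of two lower bounds is again one. ∎

**Proof of Theorem 2.** We first show that

$$\|\tilde\beta-\beta\|_2=O_p(\sqrt\delta),\qquad\|\tilde\beta-\beta\|_1=O_p(q\lambda).\tag{5.8}$$

If $\delta>n^{-1/2}$, this follows from Lemma 1, because then $\rho^2\lesssim\delta$. Otherwise $\rho^2\lesssim\lambda$. Since $\beta=b+\Delta-(1-b^\top\beta)b$, Lemma 2 gives

$$\max_l|b_l+\hat\Delta(\Pi e_l)-\beta_l|=O_p(\lambda).$$

Keeping the $q$ largest coordinates at most doubles this error and leaves a $2q$-sparse error vector. Normalization changes the vector by $O_p(\sqrt\delta)$ in Euclidean norm and preserves its support. This proves (5.8).

Now $|t_0-z_0|\le R\|\tilde\beta-\beta\|_1=O_p(q\lambda)=o_p(1)$, so the window lies in $I$. By (F3) and Condition 2(a), $\sum_i|w_i||Z_i-T_i|=O_p(\sqrt\delta)$. Polynomial reproduction gives, uniformly in $y$,

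$$\sum_iw_iG_y(Z_i)-G_y(z_0)=\sum_iw_i\Psi_y(T_i)+O_p(q\lambda).\tag{5.9}$$

The sum on the right is $O_p\{(h+q\lambda)^s\}=O_p(h^s+q\lambda)$. Apply (F2) and invert the quantile as in Theorem 1. The lower bound follows from Lemma 4 and the same two-point argument, both of which use a standard Gaussian design here. ∎

**Proof of Theorem 3.** For large $n$, $h=n^{-1/(2s+1)}$.

In the concentrated case, $\varepsilon_n=o(h^s)$. Indeed, if $\gamma=2s$, then $H=h$ and $\rho^2=o(n^{-1/2})$. If $\gamma>2s$, then $\eta^{\gamma/(\gamma+1)}=o(h^s)$. In the system-wide case the last term of (5.9) is $o_p(h^s)$ by assumption.

In both cases, sub-Gaussianity together with (5.3) and (5.5), or with (5.8), provides a deterministic sequence $d_n=o(h)$ such that, with probability tending to one,

$$\max_i|Z_i-T_i|+\max_{i\in\mathcal W}|\tilde Z_i-T_i|+|t_0-z_0|+|\tilde z_0-z_0|\le d_n .$$

The oracle window and $\mathcal W$ then differ only at points with $\big||T_i-t_0|-h\big|\le d_n$. There are $o_p(nh)$ such points. On the intersection of the windows, the rescaled monomials differ by $o(1)$. The normalized Gram matrices therefore differ by $o_p(1)$. Extending the weights by zero, we obtain

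$$\|w-w^{\rm or}\|_2=o_p\{(nh)^{-1/2}\},\qquad\|w-w^{\rm or}\|_1=o_p(1).$$

By (F2), the centered parts of $\hat F$ and $F^{\rm or}$ differ by $o_p(h^s)$, uniformly in $y$.

The bias of the oracle is exactly $\sum_iw_i^{\rm or}\Psi_y(Z_i)$. The bounds on $\Psi_y$ and $\Psi_y'$ give

$$\sup_y\Big|\sum_iw_i\Psi_y(\tilde Z_i)-\sum_iw_i^{\rm or}\Psi_y(Z_i)\Big|\lesssim h^s\|w-w^{\rm or}\|_1+h^{s-1}d_n\|w\|_1=o_p(h^s).$$

Together with Lemma 3 or (5.9), this proves the equivalence. The converse follows from the lower bounds in Theorems 1 and 2. ∎

**Proof of Corollary 1.** By Lemma 4, the average power over the family $\mathrm P_u$ is at most $\alpha_0+o(1)$. Some member of the family has power no larger than this average. ∎
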